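# Consistency of graph estimation in partially known Gaussian graphical models with elementary likelihood bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem of Sevilla, Marques and Segarra (2024), whose estimator recovers the support of a partially known Gaussian graphical model by thresholding the average of graphs drawn from an approximate posterior. The original argument seeks the *limit* of that posterior through the maximum theorem and the Bernstein–von Mises theorem. We need only *two bounds*: the true graph keeps a non-vanishing mass, and graphs that miss a true edge have exponentially small mass. The tools are $\log x\le x-1$, the triangle inequality, and the inequalities of Markov and Chebyshev. The same proof lets the numbers of observations and draws grow together, under a condition that a two-node example shows to be necessary.

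## 1 INTRODUCTION

A Gaussian graphical model (GGM) records the conditional dependencies of a Gaussian vector in a graph, whose edges are the non-zero off-diagonal entries of the precision matrix. Recovering this graph from $k$ observations is the covariance selection problem of Dempster (1972).

Sevilla et al. (2024) study the case in which part of the graph is known and an arbitrary prior on graphs is available. They fit one precision matrix by maximum likelihood (ML) and weight each candidate graph by its prior times the likelihood of that matrix masked by the graph. They then draw $M$ graphs and keep the edges that appear in at least a fraction $\tau_k$ of the draws. Their Theorem 1 states that this estimator is consistent when $M\to\infty$ and $\tau_k\to1$.

**Related work and limitations.** The only earlier proof known to us is the original one, which has three stages. It first proves that the ML estimator is consistent, using matrix differentiation, the maximum theorem and the continuous mapping theorem. It then invokes the Bernstein–von Mises theorem to identify the limit of the approximate posterior as the prior restricted to supergraphs of the true graph. Finally, it analyzes draws from that limit, so $k\to\infty$ is taken before $M\to\infty$. The second stage (Lemma 2 of that paper) does not hold as stated, because the limit can be random (Section 4).

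Our argument borrows several ideas. The closest precedent is the Bolasso of Bach (2008), which intersects bootstrapped lasso supports. It succeeds because relevant variables are lost with exponentially small probability, while irrelevant ones are dropped with non-vanishing probability. The growth condition $\log M=o(k)$ already appears there. Zheng et al. (2019) use a similar contrast between true and underfitted models, based on Wilks' theorem. That theorem concerns refitted models, so it does not by itself bound the likelihood of a masked matrix from below.

We obtain a rate by comparing the objective at the estimator and at the truth, as in Rothman et al. (2008). Bounding the numerator and denominator of a posterior separately goes back at least to Schwartz (1965).

**Addressing these limitations.** We measure every likelihood against the unconstrained maximum. All likelihood ratios are then at most one, and so is the normalizing constant. Supergraphs of the true graph, which make the limit delicate, therefore need no analysis. It remains to observe that the true mask cannot increase the estimation error, whereas a mask that deletes a true edge forces an error of fixed size.

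**Contributions.**

1) We prove the consistency theorem without a limit posterior, optimality conditions, continuity of an argmax, or asymptotic normality.

2) The same proof covers joint limits in $k$ and $M$. A separate example shows that it covers every deterministic schedule $(M_k,\tau_k)$ that is consistent for all models.

**Notation.** Matrices are bold uppercase letters, $\mathbf I$ is the identity, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Frobenius norm. The indicator $\mathbb I\{\cdot\}$ acts entrywise. We set $1/0=\infty$.

## 2 PROBLEM FORMULATION

Fix an $n\times n$ matrix $\mathbf\Theta_0=\mathbf\Sigma_0^{-1}\succ0$, and let $\mathbf A_0$ be the adjacency matrix of its off-diagonal support. The entries of $\mathbf A_0$ are known on a possibly empty set $\mathcal O$ of pairs. The columns of $\mathbf X\in\mathbb R^{n\times k}$ are independent $\mathcal N(\mathbf 0,\mathbf\Sigma_0)$ vectors. We take $k\ge n$, so that $\mathbf S=\frac1k\mathbf X\mathbf X^\top\succ0$ almost surely.

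The likelihood is

$$
\mathcal L_{\mathbf X}(\mathbf\Theta)\propto(\det\mathbf\Theta)^{k/2}\exp\left(-\tfrac k2\operatorname{tr}(\mathbf S\mathbf\Theta)\right),\qquad \mathbf\Theta\succ0 .
$$

A symmetric matrix that is not positive definite defines no Gaussian density and has likelihood zero. The constrained ML estimator is

$$
\hat{\mathbf\Theta}=\operatorname*{argmax}_{\mathbf\Theta\succ0}\ \mathcal L_{\mathbf X}(\mathbf\Theta)\quad\text{subject to }\ \Theta_{ij}=0\ \text{ for all }(i,j)\in\mathcal O\text{ with }(\mathbf A_0)_{ij}=0. \tag{1}
$$

Let $p$ be any prior on the graphs that agree with $\mathbf A_0$ on $\mathcal O$, with $p(\mathbf A_0)>0$. Sevilla et al. (2024) use the same positivity, which holds almost surely because they draw $\mathbf A_0$ from the prior. Their approximate posterior is

$$
\hat p(\mathbf A\mid\mathbf X)\propto p(\mathbf A)\,\mathcal L_{\mathbf X}(\hat{\mathbf\Theta}_{\mathbf A}),\qquad \hat{\mathbf\Theta}_{\mathbf A}=\hat{\mathbf\Theta}\circ(\mathbf A+\mathbf I). \tag{2}
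$$

If all the weights vanish, $\hat p$ may be defined arbitrarily. Given $\mathbf X$, draw $\mathbf A^{(1)},\dots,\mathbf A^{(M)}$ independently from (2). For a threshold $\tau_k\in(0,1]$, set

$$
\hat{\mathbf A}=\mathbb I\Big\{\frac1M\sum_{m=1}^M\mathbf A^{(m)}\ge\tau_k\Big\}. \tag{3}
$$

As in the original theorem, the draws are exact. The error of the Langevin sampler used in practice is not part of the statement.

**Problem 1.** *Show that $P_{k,M}=\mathbb P(\hat{\mathbf A}\ne\mathbf A_0)$ vanishes as $k\to\infty$, $M\to\infty$ and $\tau_k\to1$, where the probability is over both the observations and the draws.*

## 3 LIKELIHOOD BOUNDS FOR SUPPORT ESTIMATION

Section 3.1 rewrites (2) in terms of a non-negative loss and states two lemmas. Section 3.2 deduces the theorem. Together with the proofs of the lemmas in Section A, this is the whole argument.

### 3.1 Bounds on the approximate posterior

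For symmetric $\mathbf\Theta$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathbf S^{1/2}\mathbf\Theta\mathbf S^{1/2}$. We use Stein's loss (James and Stein, 1961),

$$
D(\mathbf\Theta)=\operatorname{tr}(\mathbf S\mathbf\Theta)-\log\det(\mathbf S\mathbf\Theta)-n=\sum_{i=1}^n(\lambda_i-1-\log\lambda_i)\ge0,
$$

with $D(\mathbf\Theta)=\infty$ unless $\mathbf\Theta\succ0$. Since $\mathcal L_{\mathbf X}\propto e^{-kD/2}$,

$$
\hat p(\mathbf A\mid\mathbf X)=\frac{p(\mathbf A)\,e^{-kD(\hat{\mathbf\Theta}_{\mathbf A})/2}}{Z},\qquad Z=\sum_{\mathbf A}p(\mathbf A)\,e^{-kD(\hat{\mathbf\Theta}_{\mathbf A})/2}\le1. \tag{4}
$$

The sublevel sets of $D$ are compact, so the maximum in (1) is attained. Because $\mathbf\Theta_0$ is feasible,

$$
D(\hat{\mathbf\Theta})\le D(\mathbf\Theta_0). \tag{5}
$$

This is the only property of $\hat{\mathbf\Theta}$ that we use.

The first lemma is the standard fact that $D$ is locally comparable to a squared distance. Write $r(\mathbf\Theta)=\|\mathbf\Theta-\mathbf S^{-1}\|$.

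**Lemma 1.** *Suppose that the eigenvalues of $\mathbf S$ lie in $[1/\kappa,\kappa]$. For every symmetric $\mathbf\Theta$:*

*(a) if $D(\mathbf\Theta)\le1$, then $r(\mathbf\Theta)^2\le9\kappa^2D(\mathbf\Theta)$;*

*(b) if $r(\mathbf\Theta)\le1/(2\kappa)$, then $D(\mathbf\Theta)\le2\kappa^2r(\mathbf\Theta)^2$.*

*Proof.* Deferred to Section A.1. ∎

Let $\mathcal B$ be the set of graphs that miss at least one edge of $\mathbf A_0$.

**Lemma 2.** *There is $c>0$, depending only on $\mathbf\Theta_0$, with the following property. For every $\varepsilon>0$ there is $q>0$ such that, for each sufficiently large $k$, with probability at least $1-\varepsilon$,*

$$
\hat p(\mathbf A_0\mid\mathbf X)\ge q\qquad\text{and}\qquad\hat p(\mathcal B\mid\mathbf X)\le e^{-ck}/q. \tag{6}
$$

*Proof.* Deferred to Section A.2. ∎

### 3.2 Consistency of the estimator

Put $N_{k,M}=\min\{M,\,1/(1-\tau_k)\}$.

**Theorem 1.** *Let $\tau_k\to1$ at any rate. Then:*

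*(i) $\displaystyle\lim_{M\to\infty}\limsup_{k\to\infty}P_{k,M}=0$;*

*(ii) $P_{k,M_k}\to0$ whenever $M_k\to\infty$ and $\log N_{k,M_k}=o(k)$.*

*Proof.* Let $F_0$ be the fraction of draws equal to $\mathbf A_0$, and $F_{\mathcal B}$ the fraction lying in $\mathcal B$. Each non-edge of $\mathbf A_0$ appears in at most a fraction $1-F_0$ of the draws. Each edge appears in at least a fraction $1-F_{\mathcal B}$. Hence $\hat{\mathbf A}=\mathbf A_0$ as soon as

$$
F_{\mathcal B}\le1-\tau_k<F_0 .
$$

Fix $\varepsilon>0$ and take $q$ from Lemma 2. Let $k$ be so large that the lemma applies and $1-\tau_k\le q/2$. Condition on any $\mathbf X$ satisfying (6).

The variable $F_0$ has mean at least $q$ and variance at most $1/(4M)$. By Chebyshev's inequality, $F_0\le1-\tau_k$ has probability at most $1/(Mq^2)$.

The variable $F_{\mathcal B}$ is a multiple of $1/M$, so $F_{\mathcal B}>1-\tau_k$ forces $F_{\mathcal B}\ge1/N_{k,M}$. By Markov's inequality, this has probability at most $N_{k,M}\,e^{-ck}/q$.

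Therefore, for all large $k$ and every $M$,

$$
P_{k,M}\le\varepsilon+\frac1{Mq^2}+\frac{N_{k,M}\,e^{-ck}}{q}. \tag{7}
$$

The last two terms vanish in the limits of both (i) and (ii), and $\varepsilon$ is arbitrary. ∎

Part (i) is Theorem 1 of Sevilla et al. (2024), with the limits in the order taken in their proof. Part (ii) allows, for example, any $\tau_k\to1$ when $M_k\to\infty$ at most polynomially, and any $M_k\to\infty$ when $\tau_k=1-1/k$. The bound (7) also allows $M\to\infty$ to be taken first, provided that $\log(1-\tau_k)=o(k)$. If $(\mathbf A_0,\mathbf\Theta_0)$ is random, the conclusions hold conditionally, and hence on average by the reverse Fatou lemma.

## 4 SHARPNESS RESULTS

This section is not needed for Theorem 1. It shows that the conditions in (ii) cannot be weakened, and that the original limit lemma has to be avoided.

Take $n=2$, $\mathcal O=\emptyset$ and the uniform prior on the two graphs. Let $\mathbf\Sigma_0$ have unit variances and correlation $\rho$, and put $\hat\rho=S_{12}/\sqrt{S_{11}S_{22}}$. Then $\hat{\mathbf\Theta}=\mathbf S^{-1}$, so the graph with the edge has loss zero. The empty graph gives the diagonal matrix with entries $1/(S_{ii}(1-\hat\rho^2))$, whose loss is $g(\hat\rho)$, where

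$$
g(t)=\frac{2t^2}{1-t^2}+\log(1-t^2)=t^2+O(t^4)\qquad(t\to0).
$$

The mass of the empty graph is therefore

$$
\pi_k=\big(1+e^{kg(\hat\rho)/2}\big)^{-1}\le\tfrac12 .
$$

**A random limit.** If $\rho=0$, the central limit theorem gives $\sqrt k\,\hat\rho\to\xi\sim\mathcal N(0,1)$ in distribution. Thus

$$
\pi_k\to\big(1+e^{\xi^2/2}\big)^{-1}\quad\text{in distribution.} \tag{8}
$$

Both graphs contain the true graph, so Lemma 2 of Sevilla et al. (2024) would give the limit $1/2$. The limit in (8) is almost surely smaller, and its support reaches down to zero. This is also why $q$ must depend on $\varepsilon$ in our Lemma 2.

**Admissible schedules.** The same example gives a converse to Theorem 1(ii).

**Proposition 1.** *Let $M_k\ge1$ and $\tau_k\in(0,1]$ be deterministic. If $P_{k,M_k}\to0$ in this example for every $\rho\in(-1,1)$, then $M_k\to\infty$, $\tau_k\to1$ and $\log N_{k,M_k}=o(k)$.*

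*Proof.* Let $F$ be the fraction of draws equal to the empty graph. The edge is kept exactly when $F\le1-\tau_k$.

First take $\rho=0$, so that keeping the edge is an error. Then $P_{k,M_k}\ge\mathbb P(F=0)\ge2^{-M_k}$, which forces $M_k\to\infty$. If $1-\tau_k\ge\eta>0$ along a subsequence, Markov's inequality gives $P_{k,M_k}\ge\frac12\mathbb P(\pi_k\le\eta/2)$ along it. By (8), this stays away from zero. Hence $\tau_k\to1$.

Now suppose that $N_{k,M_k}\ge e^{\gamma k}$ along a subsequence, for some $\gamma>0$. Choose $\rho\ne0$ with $g(\rho)<\gamma$. Since $\hat\rho\to\rho$ in probability, $\pi_k\ge\frac12e^{-\gamma k/2}$ with probability tending to one. On that event, for large $k$ in the subsequence, $1-\tau_k\le e^{-\gamma k}\le\pi_k/2$. Chebyshev's inequality then gives

$$
\mathbb P(F\le1-\tau_k\mid\mathbf X)\le\frac4{M_k\pi_k}\le8e^{-\gamma k/2}.
$$

So the true edge is lost with probability tending to one along the subsequence, a contradiction. ∎

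In particular, the original theorem cannot be read as a statement about unrestricted joint limits: it would fail for $M_k=2^k$ and $\tau_k=1-2^{-k}$.

## 5 CONCLUSIONS

The estimator of Sevilla et al. (2024) is consistent because the true graph is drawn often enough to veto every false edge, while true edges are almost never omitted. Both facts follow from comparing the likelihood with the Frobenius distance to $\mathbf S^{-1}$. The resulting bound (7) yields the original theorem and every deterministic joint schedule that is consistent for all models.

---

# Supplementary Materials

## A PROOFS OF LEMMAS

### A.1 Proof of Lemma 1

Let $u=\|\mathbf S^{1/2}(\mathbf\Theta-\mathbf S^{-1})\mathbf S^{1/2}\|$, so that $u^2=\sum_i(\lambda_i-1)^2$. The eigenvalue bounds on $\mathbf S$ give $r(\mathbf\Theta)/\kappa\le u\le\kappa\,r(\mathbf\Theta)$. Applying $\log x\le x-1$ at $x=\sqrt\lambda$ and at $x=1/\lambda$ gives

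$$
(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda\le\frac{(\lambda-1)^2}{\lambda}\qquad(\lambda>0).
$$

(a) If $D(\mathbf\Theta)\le1$, then $\mathbf\Theta\succ0$, and the left inequality gives $\sqrt{\lambda_i}\le2$ for all $i$. Hence $u^2=\sum_i(\sqrt{\lambda_i}+1)^2(\sqrt{\lambda_i}-1)^2\le9D(\mathbf\Theta)$.

(b) If $r(\mathbf\Theta)\le1/(2\kappa)$, then $u\le1/2$, so every $\lambda_i\ge1/2$. Hence $\mathbf\Theta\succ0$, and the right inequality gives $D(\mathbf\Theta)\le2u^2$. ∎

### A.2 Proof of Lemma 2

Choose $\kappa$ so that the eigenvalues of $\mathbf\Sigma_0$ lie in $(1/\kappa,\kappa)$. By independence, $\mathbb E\|\mathbf S-\mathbf\Sigma_0\|^2=v/k$, where $v=\mathbb E\|\mathbf x\mathbf x^\top-\mathbf\Sigma_0\|^2<\infty$ for a single observation $\mathbf x$. By Markov's inequality, the event

$$
\|\mathbf S-\mathbf\Sigma_0\|^2\le\frac v{\varepsilon k}
$$

has probability at least $1-\varepsilon$. We work on this event, so the rest of the proof is deterministic. The constants in $O(\cdot)$, and how large $k$ must be, depend only on $\mathbf\Theta_0$ and $\varepsilon$.

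For large $k$, the eigenvalues of $\mathbf S$ lie in $[1/\kappa,\kappa]$, and

$$
r(\mathbf\Theta_0)=\|\mathbf S^{-1}(\mathbf S-\mathbf\Sigma_0)\mathbf\Theta_0\|=O(k^{-1/2}).
$$

*The true graph.* By (5) and Lemma 1(b), $D(\hat{\mathbf\Theta})\le D(\mathbf\Theta_0)=O(1/k)$. Lemma 1(a) then gives $r(\hat{\mathbf\Theta})=O(k^{-1/2})$. The true mask only erases entries at which $\mathbf\Theta_0$ is zero, so $\|\hat{\mathbf\Theta}_{\mathbf A_0}-\mathbf\Theta_0\|\le\|\hat{\mathbf\Theta}-\mathbf\Theta_0\|$. By the triangle inequality,

$$
r(\hat{\mathbf\Theta}_{\mathbf A_0})\le r(\hat{\mathbf\Theta})+2r(\mathbf\Theta_0)=O(k^{-1/2}).
$$

Lemma 1(b) now gives $kD(\hat{\mathbf\Theta}_{\mathbf A_0})/2\le C$ for a constant $C$. Put $q=p(\mathbf A_0)e^{-C}$. By (4), $q\le Z\le1$ and $\hat p(\mathbf A_0\mid\mathbf X)\ge q$.

*Graphs that miss an edge.* Let $\theta$ be the smallest modulus of a non-zero entry of $\mathbf\Theta_0$. If $\mathbf A\in\mathcal B$, then $\hat{\mathbf\Theta}_{\mathbf A}$ vanishes at a position where $\mathbf\Theta_0$ does not. So, for large $k$,

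$$
r(\hat{\mathbf\Theta}_{\mathbf A})\ge\theta-r(\mathbf\Theta_0)\ge\theta/2 .
$$

By Lemma 1(a), $D(\hat{\mathbf\Theta}_{\mathbf A})\ge2c$, where $2c=\min\{1,\theta^2/(36\kappa^2)\}$. Summing (4) over $\mathcal B$ and using $Z\ge q$ gives $\hat p(\mathcal B\mid\mathbf X)\le e^{-ck}/q$. ∎
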